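\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\Br}{\mathrm{B}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\risk}{\hat{\mathcal{R}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sigm}{sigmoid}

\title{Size Lowerbounds for Deep Operator Networks by Averaging Over the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
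\maketitle

\begin{abstract}
Mukherjee and Roy gave an $\Omega(\sqrt[4]{n})$ lowerbound on the output dimension shared by the
branch and the trunk of a DeepONet that fits $n$ noisy samples below the noise level. We give a short
proof, which applies Hoeffding's inequality once and exchanges two expectations. It needs no covering
numbers, no union bound and no analysis of correlations with the noise. The idea is that one good weight
vector forces a definite fraction of all weight vectors to be good, whereas any fixed one is rarely good.

The argument yields a stronger inequality, valid for all values of the parameters. From it we recover the
published bound with its exact constants, under two conditions that are implicit in the original
estimates. Both conditions are automatic for nets that end in a sigmoid layer and share a weight bound,
and counterexamples show that neither can be dropped in general.
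\end{abstract}

\section{Introduction}

Operator learning seeks to replace many runs of a PDE solver by one trained model, which maps the data of
an equation to its solution. The Deep Operator Network (DeepONet) is among the most widely used
architectures for this task. It goes back to \citet{chen}, and its deep form is due to \citet{lu}.

How large must such a model be in order to fit noisy training data? For ordinary nets, \citet{bubeck}
proved that a fit below the noise level forces a trade-off between the number of parameters and the
Lipschitz constant. \citet{mr} adapted that argument to DeepONets and arrived at a lowerbound in terms
of the number of samples. Their proof splits the empirical risk into several noise terms, applies
Hoeffding's inequality to four different sums, and takes a union bound over a cover of the weights. We
show that two short lemmas suffice, and that they give more.

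\begin{theorem}[Informal Statement of Theorem \ref{thm:main}]
Consider DeepONets with $s$ parameters and bounded weights, whose branch and trunk have $q$ bounded
outputs each. Suppose that, with high probability over $n$ samples, one of them has training error a fixed
margin below the noise level. Then $n=O(s\ln(2q))$. In particular $q=\Omega(\sqrt[4]{n})$ at any fixed $s$.
\end{theorem}

The proof draws a weight vector uniformly at random and estimates, in two ways, the probability that it
fits the data well. If the weights are drawn first, Hoeffding's inequality shows that this probability is
exponentially small in $n$. If the data are drawn first and some weight vector fits them, then so does
every point in a shrunken copy of the weight space around it. The volume of this copy does not depend on
$n$. Comparing the two estimates bounds $n$.

\subsection{The Formal Setup of DeepONets}

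Let $\mathcal G$ be an operator, such as the one sending the source term $a$ of a PDE to its solution. We
record $a$ by the vector $\mathbf s\in\R^{d_1}$ of its values at $d_1$ fixed sensors, and we query the
solution at a point $\mathbf p\in\R^{d_2}$. A DeepONet is built from a branch net
$\Br:\R^{d_1}\to\R^q$ and a trunk net $\Tr:\R^{d_2}\to\R^q$, and it predicts
\[
\mathcal G(a)(\mathbf p)\approx\ip{\Br(\mathbf s)}{\Tr(\mathbf p)} .
\]
It is trained on noisy observations $y$ of $\mathcal G(a)(\mathbf p)$. No property of $\mathcal G$ will be used.

\section{Related Works}\label{sec:related}

Lowerbounds on $q$ for noiseless approximation were proved by \citet{lanthaler} and \citet{lee}. The
result that we reprove is Theorem 4.1 of \citet{mr}, which is inequality \eqref{eq:mr} below. An analogue
for physics-informed nets is given by \citet{pinn}.

For general parametric classes, it is known that fitting $\epsilon$ below the noise level requires
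$\tilde\Omega(n\epsilon^2)$ parameters. \citet[Proposition 3.12]{peter} proves a quantitative version and
credits the observation to \citet[Theorem D.4 of the first arXiv version]{wu}. The simplest argument for it
that we know is that of \citet[Appendix F.4]{more}. They build a cover inside the parameter set, bound its
cardinality, bound the deviation of the loss at each of its points, and take a union bound. Neither this
order of growth nor the idea of concentrating the loss directly is new here. Our proof differs from the
earlier ones in three respects.

\textit{Firstly,} nothing is discretized. The construction of a cover, the estimate of its size and the
union bound all disappear, and the only geometric fact needed is that scaling a set in $\R^d$ by $a$
scales its volume by $a^d$. We borrow this shrinking device from the analysis of universal portfolios by
\citet{blum}. Averaging a tail bound over a prior is the basic step of PAC-Bayesian theory
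\citep{mcallester}. We also use the customary clipping of predictions, as in \citet{bubeck}, and the
extension formula of \citet{mcshane}.

\textit{Secondly,} $q$ never enters the exponent of our tail bound. This closes a gap. At the end of
Section 6 of \citet{mr}, three exponentials in an upper bound are replaced by the smallest of them, where
the largest is needed. With the largest, that calculation gives the power $n^{1/6}$. Our argument
establishes the stated power $n^{1/4}$ and the stated constant.

\textit{Thirdly,} we make the range of the published formula explicit. It was stated for all values of the
parameters, and in that generality it is false. We prove it under two conditions on which the original
estimates already rely, and we prove a corrected formula with no conditions.

\paragraph{Organization} Section \ref{sec:setup} contains the definitions and Section \ref{sec:main} the
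results. The two lemmas are stated and proved in Section \ref{sec:lemmas} and combined in Section
\ref{sec:proof}. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:discussion}
discusses what the bound says about $q$.

\section{Our Setup}\label{sec:setup}

We keep the setting of \citet{mr}. The constants $B,W_B,W_T$ are positive, $\gC\ge1$, and $q,d_B,d_T$ are
positive integers. An unmarked norm is Euclidean, and $\ln_+x\coloneqq\max\{0,\ln x\}$.

\begin{definition}[Training Datasets]
The samples $(y_i,x_i)$, $i=1,\dots,n$, are independent copies of a random pair $(y,x)$ with $y\in[-B,B]$
and $x=(\mathbf s,\mathbf p)\in D\times U$, for compact sets $D\subset\R^{d_1}$ and $U\subset\R^{d_2}$. With
$g(x)\coloneqq\E[y\mid x]$, the noise level and the empirical risk of a function $f$ are
\[
\sigma^2\coloneqq\E\big[(y-g(x))^2\big]\le B^2,
\qquad
\risk(f)\coloneqq\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2 .
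\]
\end{definition}

\begin{definition}[Branch Functions \& Trunk Functions]\label{def:bt}
These are continuous maps $\Br_{w_b}:D\to[-\gC,\gC]^q$ and $\Tr_{w_t}:U\to[-\gC,\gC]^q$, indexed by
nonempty sets of valid weights
\[
\gW_B\subseteq\gV_B\coloneqq\{v\in\R^{d_B}:\norm v\le W_B\},
\qquad
\gW_T\subseteq\gV_T\coloneqq\{v\in\R^{d_T}:\norm v\le W_T\}.
\]
\end{definition}

The sets of valid weights may be arbitrary subsets of the two balls. Hence the bounds on the Lipschitz
constants in the input, which \citet{mr} also impose, are permitted but not required.

\begin{definition}[DeepONets]
Put $\gW\coloneqq\gW_B\times\gW_T$ and $\gV\coloneqq\gV_B\times\gV_T$. The class $\gH$ consists of the functions
\[
h_w(\mathbf s,\mathbf p)\coloneqq\ip{\Br_{w_b}(\mathbf s)}{\Tr_{w_t}(\mathbf p)},
\qquad w=(w_b,w_t)\in\gW .
\]
\end{definition}

\begin{definition}[The Constant $J$]\label{def:J}
We fix $J>0$ such that, for all $w,w'\in\gW$, $\mathbf s\in D$ and $\mathbf p\in U$,
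\[
\norm{\Br_{w_b}(\mathbf s)-\Br_{w_b'}(\mathbf s)}_\infty\le J\norm{w_b-w_b'},
\qquad
\norm{\Tr_{w_t}(\mathbf p)-\Tr_{w_t'}(\mathbf p)}_\infty\le J\norm{w_t-w_t'} .
\]
\end{definition}

\section{The Main Theorem}\label{sec:main}

Given $\epsilon>0$ and $\delta\in(0,1)$, we abbreviate the expressions in the published bound as follows:
\begin{gather*}
G\coloneqq1+\gC J(B+2\gC^2),\qquad m\coloneqq\min\{d_B,d_T\},\qquad
A_B\coloneqq\frac{4m^2W_B\sqrt{d_B}}{\epsilon},\qquad
A_T\coloneqq\frac{4m^2W_T\sqrt{d_T}}{\epsilon},\\
K\coloneqq A_B^{d_B}A_T^{d_T}
=\Big(\frac{4m^2}{\epsilon}\Big)^{d_B+d_T}\big(W_B\sqrt{d_B}\big)^{d_B}\big(W_T\sqrt{d_T}\big)^{d_T}.
\end{gather*}

\begin{theorem}\label{thm:main}
Suppose that, with probability at least $1-\delta$ over the samples, some $h\in\gH$ satisfies
$\risk(h)\le\sigma^2-\epsilon G$. Then
\begin{equation}\label{eq:strong}
\frac{n\epsilon^2G^2}{18B^4}\le
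d_B\ln_+\frac{24qW_B}{\epsilon}+d_T\ln_+\frac{24qW_T}{\epsilon}+\ln\frac1{1-\delta}.
\end{equation}
Consequently
\begin{equation}\label{eq:mr}
q\ge n^{\frac14}\cdot
\left(\frac{\epsilon^2}{288B^2}\cdot\frac{1}{\ln(K+2)+\ln\frac{2}{1-\delta}}\right)^{\frac14}
\end{equation}
whenever the following two conditions hold:
\begin{itemize}
\item[\rm(C1)] $\min\{A_B,A_T\}\ge1$, or else $W_B=W_T$;
\item[\rm(C2)] $B\le4G$ if $m\ge2$, and $B\le G$ if $m=1$.
\end{itemize}
Without any conditions, \eqref{eq:mr} holds once $288B^2$ is replaced by $288B^4/G^2$ and $A_B,A_T$ are
replaced by $\max\{1,A_B\},\max\{1,A_T\}$.
\end{theorem}

The proof is in Section \ref{sec:proof}. The fitting hypothesis and inequality \eqref{eq:mr} are exactly
those of Theorem 4.1 of \citet{mr}. The two conditions are not stated there, but both are used. The
covering numbers in that proof are bounded by quantities at most $A_B^{d_B}$ and $A_T^{d_T}$, and a covering
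number is at least $1$, so (C1) is presupposed. The proof of their Lemma 5.4 confines $(y-g(x))^2$ to an
interval of length $4B$, where the general bound is $4B^2$. This amounts to the normalization $B\le1$, which
implies (C2). Condition (C2) also holds for every $B$ when $\gC J\ge1$. Section \ref{sec:examples} shows
that \eqref{eq:mr} can fail if either condition is omitted.

For the nets that motivate the result there is nothing to check. We say that a net ends in a sigmoid
layer if its last map is $z\mapsto\sigm(Mz+b)$, with $M$ and $b$ trainable. The following is Theorem 4.2 of
\citet{mr} for such nets.

\begin{theorem}[Branch and Trunk Ending in Sigmoid Layers]\label{thm:sigmoid}
Let the branch and the trunk be nets ending in sigmoid layers, each with weights ranging over the ball of
radius $W$, possibly subject to a bound on the Lipschitz constant in the input. Put $s\coloneqq d_B+d_T$,
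$\alpha\coloneqq d_B/s$ and
$\alpha'\coloneqq\frac\alpha2\ln\frac1\alpha+\frac{1-\alpha}2\ln\frac1{1-\alpha}$. If, with probability at
least $1-\delta$, some $h\in\gH$ satisfies $\risk(h)\le\sigma^2-\epsilon(1+J(B+2))$, then
\[
q\ge n^{\frac14}\cdot\left(\frac{\epsilon^2}{288B^2}\cdot
\frac1{\ln\big(2+e^{-s\alpha'}(4m^2W\sqrt s/\epsilon)^s\big)+\ln\frac2{1-\delta}}\right)^{\frac14}.
\]
\end{theorem}

\section{Lemmas Towards Proving Theorem \ref{thm:main}}\label{sec:lemmas}

\begin{lemma}\label{lem:fixed}
For every fixed measurable $f:D\times U\to[-B,B]$ and every $t>0$,
\[
\Prob\big(\risk(f)\le\sigma^2-t\big)\le\exp\Big(-\frac{nt^2}{8B^4}\Big).
\]
\end{lemma}

Thus a predictor chosen before the data rarely beats the noise. The proof is in Section \ref{proof:fixed}.

We attach such a predictor to every $v\in\gV$. Let $\clip(r)$ be the point of $[-B,B]$ nearest to $r$, and put
\begin{equation}\label{eq:fv}
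\rho(v,w)\coloneqq q\gC J\big(\norm{v_b-w_b}+\norm{v_t-w_t}\big),
\qquad
f_v(x)\coloneqq\clip\Big(\inf_{w'\in\gW}\big[h_{w'}(x)+\rho(v,w')\big]\Big).
\end{equation}
For valid $v$ this is just $\clip(h_v(x))$, and the infimum serves only to cover the other $v$. An infimum
of continuous functions is Borel, so $f_v(x)$ is jointly measurable in $(v,x)$. Let $\mu$ be the uniform
probability measure on $\gV$, and put
\[
\Delta\coloneqq\epsilon G,\qquad
a_B\coloneqq\min\Big\{1,\frac{\epsilon}{24qW_B}\Big\},\qquad
a_T\coloneqq\min\Big\{1,\frac{\epsilon}{24qW_T}\Big\}.
\]

\begin{lemma}\label{lem:volume}
Fix the samples. If $\risk(h_w)\le\sigma^2-\Delta$ for some $w\in\gW$, then
\[
\mu\big\{v\in\gV:\risk(f_v)\le\sigma^2-\tfrac23\Delta\big\}\ge a_B^{d_B}a_T^{d_T}.
\]
\end{lemma}

Thus, at the price of a third of the margin, one good weight vector yields a definite fraction of good
ones. The proof is in Section \ref{proof:volume}.

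\subsection{Proofs of the Lemmas}

\subsubsection{Proof of Lemma \ref{lem:fixed}}\label{proof:fixed}

\begin{proof}
The inequality of \citet{hoeffding} states that i.i.d.\ random variables $Z_i\in[0,b]$ satisfy
$\Prob\big(\frac1n\sum_iZ_i\le\E Z_1-t\big)\le e^{-2nt^2/b^2}$. Apply it to
$Z_i=(y_i-f(x_i))^2\in[0,4B^2]$. Here $\E Z_1\ge\sigma^2$, because the conditional mean $g$ minimizes the mean
squared error.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:volume}}\label{proof:volume}

\begin{proof}
Changing first the branch and then the trunk, Definitions \ref{def:bt} and \ref{def:J} give
$|h_w-h_{w'}|\le\rho(w,w')$ for all $w'\in\gW$. By the triangle inequality for $\rho$, every term of the
infimum in \eqref{eq:fv} is then at least $h_w(x)-\rho(v,w)$, and the term $w'=w$ equals $h_w(x)+\rho(v,w)$.
Clipping does not increase the distance to a label, so $|y_i-f_v(x_i)|\le|y_i-h_w(x_i)|+\rho(v,w)$ for all
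$i$. The triangle inequality in $\R^n$ gives
\begin{equation}\label{eq:root}
\sqrt{\risk(f_v)}\le\sqrt{\sigma^2-\Delta}+\rho(v,w)\qquad\text{for all }v\in\gV.
\end{equation}

Now shrink the two balls towards $w$:
\[
S\coloneqq\big((1-a_B)w_b+a_B\gV_B\big)\times\big((1-a_T)w_t+a_T\gV_T\big).
\]
By convexity $S\subseteq\gV$, and by scaling $\mu(S)=a_B^{d_B}a_T^{d_T}$. If $v\in S$, then
$\norm{v_b-w_b}\le2a_BW_B\le\epsilon/(12q)$, and likewise for the trunk. Hence
$\rho(v,w)\le\gC J\epsilon/6\le\Delta/(6B)$, as $G\ge\gC JB$. The square root has slope at least $1/(2B)$ on
$(0,B^2]$, so \eqref{eq:root} shows that every $v\in S$ satisfies
\[
\sqrt{\risk(f_v)}\le\sqrt{\sigma^2-\Delta}+\frac{\Delta}{6B}\le\sqrt{\sigma^2-\tfrac23\Delta}. \qedhere
\]
\end{proof}

\section{Proof of the (Main) Theorem \ref{thm:main}}\label{sec:proof}

By Lemma \ref{lem:volume}, Fubini's theorem and Lemma \ref{lem:fixed}, in that order,
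\begin{align*}
(1-\delta)\,a_B^{d_B}a_T^{d_T}
&\le\E\Big[\mu\big\{v:\risk(f_v)\le\sigma^2-\tfrac23\Delta\big\}\Big]\\
&=\int_\gV\Prob\big(\risk(f_v)\le\sigma^2-\tfrac23\Delta\big)\,d\mu(v)
\le\exp\Big(-\frac{n\Delta^2}{18B^4}\Big).
\end{align*}
Taking logarithms proves \eqref{eq:strong}.

\paragraph{Recovering the published constants} It remains to weaken \eqref{eq:strong} to \eqref{eq:mr}. Put
\[
\Lambda\coloneqq\ln(K+2)+\ln\frac2{1-\delta}\ge\ln4,\qquad
c\coloneqq\frac{6q}{m^2},\qquad
\varphi(d)\coloneqq d\ln_+\frac c{\sqrt d}.
\]
We have $24qW_B/\epsilon=A_B\cdot c/\sqrt{d_B}$, and likewise for the trunk. Under (C1), therefore,
\eqref{eq:strong} gives
\begin{equation}\label{eq:compare}
\frac{n\epsilon^2G^2}{18B^4}\le\Lambda-\ln2+\varphi(d_B)+\varphi(d_T).
\end{equation}
Indeed, if $A_B,A_T\ge1$, we use $\ln_+(Ar)\le\ln A+\ln_+r$ for $A\ge1$. If $W_B=W_T$, the two $\ln_+$ in
\eqref{eq:strong} have the same argument, so either both vanish or both are ordinary logarithms, and
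\eqref{eq:compare} holds in each case.

From $\ln r\le r-1$ we get $d\ln(c/\sqrt d)\le c\sqrt d-d\le\min\{c^2/4,\ (c^2-d)/2\}$.
\begin{itemize}
\item For every $m$ we have $c\le6q$, so $\varphi(d_B)+\varphi(d_T)\le18q^2\le15q^4\Lambda$. The right side of
\eqref{eq:compare} is then at most $16q^4\Lambda$.
\item For $m\ge2$ we have $c\le\frac32q$, so
$\varphi(d_B)+\varphi(d_T)\le\frac94q^2-2\le\frac23q^4\le q^4\ln2$, where the middle step is the AM--GM
inequality. The right side of \eqref{eq:compare} is then at most $\Lambda+(q^4-1)\ln2\le q^4\Lambda$.
\end{itemize}
Since $18\cdot16=288$, either case of (C2) now gives $n\epsilon^2\le288B^2q^4\Lambda$, which is \eqref{eq:mr}.
Finally, if $A_B,A_T$ are replaced by $\max\{1,A_B\},\max\{1,A_T\}$, then \eqref{eq:compare} holds without
(C1), and the first item gives the last assertion of the theorem. \qed

\paragraph{Proof of Theorem \ref{thm:sigmoid}} We apply Theorem \ref{thm:main} with $\gC=1$ and $W_B=W_T=W$,
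so (C1) holds. Each last layer has a weight and a bias, so $m\ge2$. Set one output bias to a small $\tau$
and all other weights to zero. The resulting net is constant, hence valid, and has an output equal to
$\sigm(\tau)$. Thus $J\ge\sigm'(0)=\frac14$ and $G\ge B/4$, which is (C2). Lastly,
$d_B^{d_B/2}d_T^{d_T/2}=s^{s/2}e^{-s\alpha'}$, so $K=e^{-s\alpha'}(4m^2W\sqrt s/\epsilon)^s$. \qed

\section{The Counterexamples}\label{sec:examples}

This section is not needed for the proofs above. It shows that neither condition can be omitted. In both
examples $q=\gC=1$, $\delta\in(0,1)$ is arbitrary, the branch and trunk functions are Lipschitz in their
inputs, and the label is symmetric and independent of $x$, so that $g=0$.

\textbf{Omitting (C1).} Take $B=J=1$ and $\epsilon=\frac14$, and let $y$ be a fair sign. Then $G=4$, condition
(C2) holds, and $\sigma^2-\epsilon G=0$. Choose $n>4608\ln\frac6{1-\delta}$ and then $d_T\ge n^2/\delta$. Let
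$\mathbf p$ be uniform on $\{1,\dots,d_T\}\subset U=[1,d_T]$. Let $\Tr_w$ interpolate linearly between the values
$\Tr_w(j)=\clip(w_j)$, with $W_T=\sqrt{d_T}$. Let $\Br_w\equiv1$ with $d_B=2$, and take $W_B$ so small that
$K\le1$.

With probability at least $1-\delta$ the points $\mathbf p_i$ are distinct, and then some trunk function fits
all the labels exactly. So the fitting hypothesis holds. But \eqref{eq:mr} would give
$n\le4608\ln\frac6{1-\delta}$, which is false.

\textbf{Omitting (C2).} Fix $n$ and let $B$ be large. Take $J=1/(B+2)$, so that $G=2$. On $D=U=[0,1]$, with
$d_B=d_T=2$, let
\[
\Br_w(r)=\Tr_w(r)=\tanh\big(J(w_1+w_2r)/\sqrt2\big),
\]
which satisfies Definition \ref{def:J}. Let $y$ equal each of $\pm B$ with probability $\delta/(2n)$ and equal
$0$ otherwise, so that $\sigma^2=\delta B^2/n$. Set $W_B=W_T=\epsilon=\sigma^2/2$. Then $A_B=A_T=16\sqrt2$,
condition (C1) holds, and $K=2^{18}$.

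With probability at least $1-\delta$ all labels vanish, and then the zero weights have risk
$0=\sigma^2-\epsilon G$. But \eqref{eq:mr} would give
\[
\delta^2B^2\le1152\,n\Big(\ln(2^{18}+2)+\ln\frac2{1-\delta}\Big),
\]
which is false for large $B$.

\section{Discussion}\label{sec:discussion}

The proof uses the inner-product form of a DeepONet only to bound its sensitivity to the weights. This is
why $q$ appears in \eqref{eq:strong} only inside a logarithm. It also affects how \eqref{eq:mr} should be
read. Suppose that $m\ge4$ and $q\le m$, as in any practical architecture. Then $c\le\frac32<\sqrt m$, both
$\varphi$ terms in \eqref{eq:compare} vanish, and under (C1) and (C2) inequality \eqref{eq:mr} holds even
with $1$ in place of $q$. Fitting below the noise level is therefore, above all, a constraint on the total
number of parameters.

We have not tried to find the best numerical constants in (C2). A more substantial question is to find
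natural assumptions under which noisy data force $q$ to be large however many parameters are available.
The first example of Section \ref{sec:examples} fits arbitrarily many noisy labels with $q=1$, so such a
result would have to use more about the data distribution or about the nets.

\end{document}
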